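\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Coupling Proof of Lossless Compression\\ for Private Local Randomizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally differentially private report can be very long even though it reveals little about its sender. Feldman and Talwar showed that the report of any efficient local randomizer can be replaced by a seed of a pseudo-random generator, chosen by rejection sampling, at a negligible cost in privacy and utility. Their proof has two separate reductions to the security of the generator: an integral over threshold tests for privacy, and a hybrid argument over the trials of the sampler for utility.

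We replace both reductions with one observation. From the point of view of a fixed test, a trial has only three outcomes, and on three outcomes computational indistinguishability is the same as statistical closeness. An elementary coupling then finishes the proof. The argument gives the full theorem for the same algorithm, and removes a logarithmic factor from its utility bound.
\end{abstract}

\section{Introduction}
We study the cost of sending private reports from users' devices to a server. Under local differential privacy (LDP), a user who holds $x$ sends a randomized report $\R(x)$ whose distribution depends only weakly on $x$. The idea goes back to randomized response \cite{War65}, and its modern form to \cite{EGS03,DMNS06}. For high-dimensional data the most accurate randomizers often have long outputs, so one would like a general way to shorten them.

Feldman and Talwar \cite{FT21} gave such a way. The user draws seeds for a pseudo-random generator (PRG), expands each into a candidate report, selects one by rejection sampling, and sends only its seed. Suppose that $\R$ is $\eps$-DP in the deletion sense, that efficient tests have advantage at most $\beta$ against the PRG, and that the sampler stops after at most $e^\eps\ln(1/\gamma)$ trials. Their main theorem \cite[Theorem~3.5]{FT21} says that the seed is $(\eps+2e^\eps\beta)$-DP, and that efficient tests distinguish the decoded report from $\R(x)$ with advantage at most $\gamma+e^\eps\ln(1/\gamma)\beta$.

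\subsection{Our contribution}
We give a short, self-contained proof of this theorem. Fix a test $D$ on reports. A trial of the sampler either rejects, or accepts a report on which $D$ answers $0$, or accepts one on which $D$ answers $1$. Every set of these three outcomes is an efficient test of the PRG. A pseudo-random trial can therefore be coupled with a truly random one so that their outcomes differ with probability at most $\beta$ (Lemma~\ref{lem:trial}). This is our only use of pseudorandomness.

Privacy follows because the two trials accept with nearly the same probability. For utility, we repeat the coupled pair of trials until at least one of them accepts. Each repetition ends the wait with probability at least $e^{-\eps}$, so the final outcomes differ with probability at most $e^\eps\beta$.

No reduction has to simulate the sampler's loop, and we do not pay for each trial separately. As a result, the bound on the advantage improves to $\gamma+(1-\gamma)e^\eps\beta$ (Theorem~\ref{thm:main}).

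\subsection{Related Work}
The algorithm and the original theorem are due to Feldman and Talwar \cite{FT21}, who generalize a construction of Mishra and Sandler \cite{MS06}. Theirs is the only earlier proof that we know. It estimates a normalizing constant by integrating over threshold tests (their Lemma~3.2), analyzes a second sampler in which the PRG is the identity map (Lemma~3.3), and passes between the two samplers by a hybrid argument (Lemma~3.4). We keep their way of deducing privacy from the normalizing constant, and we repeat that short calculation below.

Looking at the first trial in which either of two samplers accepts is the idea behind the correlated sampling of Broder \cite{Bro97}, Kleinberg and Tardos \cite{KT02} and Holenstein \cite{Hol07}; see \cite{BGHKRS20} for an exposition. There the two distributions are statistically close to begin with. Here the two reports are typically far apart in total variation, since one of them is determined by a short seed. This is why we couple the three-valued outcomes and not the reports. That computational and statistical closeness coincide on a set of constant size is folklore.

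Other general methods for compressing LDP reports use randomness shared with the server \cite{BS15,BNS19,SCBKT22,LCOL24} and give guarantees of a different kind. Li \cite{Li24} surveys this area.

\section{Preliminaries}
We follow the definitions of \cite{FT21}. The set of reports $Y$ is finite, and $s\sim S$ denotes a uniform element of $S$. Distributions $\mu$ and $\nu$ are \emph{$\eps$-close} if $e^{-\eps}\nu(y)\le\mu(y)\le e^\eps\nu(y)$ for every $y$.

\begin{defn}
A randomized algorithm $\R\colon X\to Y$ is a \emph{deletion $\eps$-DP local randomizer} if some fixed \emph{reference distribution} $\rho$ is $\eps$-close to the distribution $\nu_x$ of $\R(x)$ for every $x\in X$. It is \emph{$t$-samplable} if $\rho$ is the distribution of $\R_\emptyset(r)$, $r\sim\zo^t$, for a deterministic algorithm $\R_\emptyset$.
\end{defn}

For random variables on a finite set, $\TV(P,Q):=\max_E|\Pr[P\in E]-\Pr[Q\in E]|$. They can always be coupled so that $\Pr[P\ne Q]=\TV(P,Q)$: put mass $\min\{\Pr[P=z],\Pr[Q=z]\}$ on each pair $(z,z)$ and match the remaining mass arbitrarily.

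\paragraph{Tests and Pseudorandomness:}
A \emph{test} is an algorithm that outputs one bit. As in the reductions of \cite{FT21}, tests may toss coins and may depend on a fixed input $x$, and running times add when procedures are composed. (For boolean circuits the coins make no difference, since they can be fixed by averaging.)

\begin{defn}
Random variables $P$ and $Q$ are \emph{$(T,\beta)$-computationally indistinguishable} if $|\Pr[D(P)=1]-\Pr[D(Q)=1]|\le\beta$ for every test $D$ that runs in time $T$. A map $G\colon\zo^\ell\to\zo^t$ is a \emph{$(T,\beta)$-PRG} if this holds for $G(s)$ and $r$, where $s\sim\zo^\ell$ and $r\sim\zo^t$.
\end{defn}

\section{Local Pseudo-Randomizers via Coupling}
Throughout, $\R$ is a $t$-samplable deletion $\eps$-DP local randomizer and $\gamma\in(0,1)$. Given an input $x$, a \emph{trial on $r\in\zo^t$} computes $y=\R_\emptyset(r)$ and accepts with probability
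\[
a_x(y):=\frac{\nu_x(y)}{e^\eps\rho(y)}\le 1 .
\]
Algorithm~\ref{alg:compress} is the compressed randomizer of \cite{FT21}, with the number of trials rounded up to an integer. We write $T(\R,G,\gamma)$ for its running time. The server decodes a seed $s$ as $y_s:=\R_\emptyset(G(s))$.

\begin{algorithm}[htb]
\caption{$\R[G,\gamma]$, from \cite{FT21}}\label{alg:compress}
\begin{algorithmic}[1]
\REQUIRE $x\in X$.
\STATE $J=\lceil e^\eps\ln(1/\gamma)\rceil$
\FOR{$j=1,\ldots,J$}
\STATE Draw a fresh seed $s\sim\zo^\ell$.
\STATE Run a trial on $G(s)$, and leave the loop if it accepts.
\ENDFOR
\STATE Send the last seed drawn.
\end{algorithmic}
\end{algorithm}

We begin with a single trial. For a test $D$ on $Y$, define the \emph{outcome} of a trial to be $D(y)$ if the trial accepts and $\bot$ if it rejects.

\begin{lem}\label{lem:trial}
Let $G$ be a $(T,\beta)$-PRG, let $x\in X$, and let $D$ run in time $T-T(\R,G,\gamma)$. Let $Z$ be the outcome of a trial on $G(s)$ for $s\sim\zo^\ell$, and let $Z^*$ be the outcome of a trial on $r\sim\zo^t$. Then
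\begin{equation}\label{eq:trial}
\TV(Z,Z^*)\le\beta
\qquad\text{and}\qquad
\Pr[Z^*=z]=e^{-\eps}\Pr[D(\R(x))=z]\quad\text{for } z\in\zo .
\end{equation}
In particular, $\Pr[Z^*\ne\bot]=e^{-\eps}$.
\end{lem}
\begin{proof}
For each $E\subseteq\{0,1,\bot\}$, consider the test that runs a trial on its input and reports whether the outcome is in $E$. It needs one trial and at most one call to $D$, so it runs in time $T$ and has advantage at most $\beta$.\footnote{Up to complementing $E$, there are three nontrivial tests: ``output $1$ if the trial accepts, else $0$'', and, for $c\in\zo$, ``output $D(y)$ if the trial accepts, else $c$''. The trial and the branch on its result are both part of Algorithm~\ref{alg:compress}.} This is the first claim. The second holds because a trial on a uniform string produces and accepts $y$ with probability $\rho(y)a_x(y)=e^{-\eps}\nu_x(y)$.
\end{proof}

The rest of the proof makes no reference to computation.

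\begin{thm}\label{thm:main}
Let $\R$ be a $t$-samplable deletion $\eps$-DP local randomizer, and let $G\colon\zo^\ell\to\zo^t$ be a $(T,\beta)$-PRG with $\beta<1/(2e^\eps)$ and $T>T(\R,G,\gamma)$. Then:
\begin{enumerate}
\item $\R[G,\gamma]$ is a deletion $(\eps+2e^\eps\beta)$-DP local randomizer.
\item For every $x\in X$, the decoded report $\R_\emptyset(G(\R[G,\gamma](x)))$ and $\R(x)$ are $(T',\beta')$-computationally indistinguishable, where $T'=T-T(\R,G,\gamma)$ and
\[
\beta'=\gamma+(1-\gamma)e^\eps\beta\ \le\ \gamma+e^\eps\ln(1/\gamma)\beta .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Fix $x$ and put $\eta:=e^\eps\beta<1/2$.

\smallskip\noindent\emph{Privacy.}
Let $p_x$ be the probability that a trial of the algorithm accepts. Lemma~\ref{lem:trial} with a constant $D$ gives $|p_x-e^{-\eps}|\le\beta$, so $e^\eps p_x\in[1-\eta,1+\eta]\subseteq[e^{-2\eta},e^{2\eta}]$. Conditioned on acceptance, the seed has distribution
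\begin{equation}\label{eq:mu}
\mu_x(s)=\frac{2^{-\ell}a_x(y_s)}{p_x}
=2^{-\ell}\cdot\frac{\nu_x(y_s)}{\rho(y_s)}\cdot\frac{1}{e^\eps p_x},
\end{equation}
which is therefore $(\eps+2\eta)$-close to uniform. If the algorithm stops before trial $J$, it sends a sample from $\mu_x$. If it reaches trial $J$, it sends a fresh uniform seed whatever that trial decides. Its output is thus a mixture of $\mu_x$ and the uniform distribution, and is also $(\eps+2\eta)$-close to uniform.

\smallskip\noindent\emph{Utility.}
Fix a test $D$ that runs in time $T'$. By Lemma~\ref{lem:trial} we can couple $Z$ and $Z^*$ so that $\Pr[Z\ne Z^*]\le\beta$. Take independent copies $(Z_j,Z_j^*)_{j\ge1}$ of this pair, where $Z_1,\ldots,Z_J$ are the outcomes of the algorithm's trials, all drawn in advance. Let $B$ be the answer of $D$ on the decoded report, and let $B^*$ be the first entry of $Z_1^*,Z_2^*,\ldots$ other than $\bot$. By \eqref{eq:trial}, $B^*$ is distributed as $D(\R(x))$, so the advantage of $D$ is at most $\Pr[B\ne B^*]$.

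Let $\tau$ be the first index at which the pair is not $(\bot,\bot)$. Each pair has this property with probability at least $\Pr[Z^*\ne\bot]=e^{-\eps}$. By independence,
\[
\Pr[\tau>J]\le(1-e^{-\eps})^J\le\gamma,
\qquad
\Pr[Z_\tau\ne Z^*_\tau\mid\tau\le J]
=\frac{\Pr[Z\ne Z^*]}{\Pr[(Z,Z^*)\ne(\bot,\bot)]}\le\eta .
\]
If $\tau\le J$ and $Z_\tau=Z^*_\tau$, then both sequences first accept at trial $\tau$, and $B=Z_\tau=Z_\tau^*=B^*$. Hence $\Pr[B\ne B^*]\le1-(1-\gamma)(1-\eta)=\beta'$. The last inequality in the statement follows from $1-\gamma\le\ln(1/\gamma)$.
\end{proof}

\begin{rem}
The tests in Lemma~\ref{lem:trial} run one trial and never evaluate $G$. So $T(\R,G,\gamma)$ may be replaced in Theorem~\ref{thm:main} by the time to run one trial and branch on its result. With this change the proof also covers the sampler that continues until it accepts ($J=\infty$, $\gamma=0$), for which $\beta'=e^\eps\beta$.
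\end{rem}

\subsection{Replacement DP and $(\eps,\delta)$-DP}
We close with two variants that are treated in \cite{FT21} after the main theorem.

Suppose that, in addition, every two distributions $\nu_x$ and $\nu_{x'}$ are $\eps_r$-close, where $\eps_r\ge\eps$. This is replacement $\eps_r$-DP. By \eqref{eq:mu}, the distributions $\mu_x$, $\mu_{x'}$ and the uniform distribution are pairwise $(\eps_r+4e^\eps\beta)$-close, and hence so are any two mixtures of them. As in \cite{FT21}, it follows that $\R[G,\gamma]$ is replacement $(\eps_r+4e^\eps\beta)$-DP.

For a deletion $(\eps,\delta)$-DP randomizer, the bound $\nu_x\le e^\eps\rho$ weakens to $\sum_y\max\{\nu_x(y)-e^\eps\rho(y),0\}\le\delta$, and a trial accepts with probability $\min\{1,a_x(y)\}$. Let $Z^*$ still have the distribution given by the formula in \eqref{eq:trial}. Relative to $Z^*$, a trial on a uniform string now moves mass at most $e^{-\eps}\delta$ from $\zo$ to $\bot$. Thus $\TV(Z,Z^*)\le\beta+e^{-\eps}\delta$, and the same coupling gives the utility bound $\beta'=\gamma+(1-\gamma)(\delta+e^\eps\beta)$. We do not revisit the privacy analysis of this variant.

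\end{document}
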